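# The price of inference without spectral knowledge for determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a determinantal point process (DPP) can be bracketed using either $m$ eigenvalues of its kernel or, following Bardenet and Titsias, $m$ freely placed pseudo-inputs. We ask how much tightness is lost with the best pseudo-inputs. For the width of the bracket, which is the Nyström trace error, volume sampling bounds the loss by a factor of order $m$. For the Gaussian kernel with Gaussian base measure on the line, we show that the loss is at most $2$, for every $m$ and all parameters. Its exact limit is a $q$-analogue of Wallis' product, always below $\pi/2$, where $q$ is the ratio of consecutive eigenvalues. The variational lower bound converges at twice the exponential rate of the width, and loses a factor asymptotic to $\sqrt{\pi(1-q^2)m}$. In every dimension, we also determine the limiting distribution of the optimal pseudo-inputs. Finally, for finite sets on the line, we bound the loss in terms of the diameter and the lengthscale alone.

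## 1 Introduction

DPPs model random configurations of points that repel each other [1]. When a DPP is parametrized by a kernel $L$, its likelihood is normalized by $\det(I+L)$, which is usually out of reach. Affandi et al. [2] bracket this determinant using the $m$ leading eigenvalues of $L$. Bardenet and Titsias [3] obtain a bracket of the same form from $m$ pseudo-inputs, which may lie anywhere and are optimized numerically. No set of pseudo-inputs beats the eigenvalues. We call the ratio of the best nonspectral gap to the spectral gap the *price* of doing without the spectrum. We ask what this price is, and where the best pseudo-inputs lie.

The width of the bracket is also the integrated posterior variance of a Gaussian process observed at the pseudo-inputs. Volume sampling shows that its price is at most $m+1$ [4, 5, 6]. Better factors are known when there are more points than eigenvalues [7, 8, 9]. For a geometric spectrum, however, each extra point is worth a constant factor, so these results do not bring the price below order $m$. For totally positive kernels, Melkman and Micchelli [10] showed that zeros of eigenfunctions are optimal in operator norm, which does not settle the trace. For the Gaussian kernel, scaled Gauss–Hermite nodes are used for quadrature in [11], and worst-case errors on an interval are known up to subexponential factors [12]. Evenly spread optimal landmarks on homogeneous spaces are studied in [13].

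Our main contribution is to compute the price exactly for the one-dimensional Gaussian model of [3, Section 5.1], whose eigenvalues are $\lambda_k=\kappa(1-q)q^k$.

| Gap | Spectral value as $m\to\infty$ | Price as $m\to\infty$ |
|---|---|---|
| width, or slack of the upper bound | $\dfrac{\lambda_m}{1-q}$ | $\displaystyle\prod_{n\ge1}\frac{(1-q^{2n})^2}{(1-q^{2n-1})(1-q^{2n+1})}$ |
| slack of the variational bound | $\dfrac{\lambda_m^2}{2(1-q^2)}$ | $\sqrt{\pi(1-q^2)m}$ |

Section 2 defines the gaps and treats finite sets. Section 3 treats the width for continuous DPPs, and Section 4 turns to variational and Markov chain Monte Carlo inference. Section 5 locates the pseudo-inputs in any dimension, and Section 6 discusses what remains open.

## 2 DPPs over finite sets

### 2.1 Definition of the gaps

Let $\mu$ be the counting measure of a finite set $\mathcal Y\subset\mathbb R^d$. The definitions below apply unchanged to any finite measure. We write $L$ both for a Gaussian kernel and for its operator on $L^2(\mu)$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. For a set $Z$ of $m$ distinct points, let
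$$Q(x,y)=L(x,Z)L_Z^{-1}L(Z,y),\qquad R=L-Q.$$
The bounds of [3, Propositions 1 and 2] read
$$-\log\det(I+Q)-\operatorname{tr}R\le-\log\det(I+L)\le-\log\det(I+Q).$$
Their width, the slack of the upper bound and the slack of the variational lower bound are
$$W=\operatorname{tr}R,\qquad U=\log\frac{\det(I+L)}{\det(I+Q)},\qquad V=W-U.$$
Let $W_m,U_m,V_m$ be their infima over $Z$. The bounds of [2] replace $Q$ by the spectral truncation of $L$, and have gaps
$$W_m^{\rm sp}=\sum_{k\ge m}\lambda_k,\qquad U_m^{\rm sp}=\sum_{k\ge m}\log(1+\lambda_k),\qquad V_m^{\rm sp}=W_m^{\rm sp}-U_m^{\rm sp}.$$
Each gap has the form $\operatorname{tr}g(L)-\operatorname{tr}g(Q)$ with $g$ increasing. By the min-max principle, all three prices are at least $1$.

Let $H$ be the reproducing kernel Hilbert space of $L$, and $H_Z$ the subspace of functions vanishing on $Z$. Then $R$ is the reproducing kernel of $H_Z$, so that
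$$\langle\varphi,R\varphi\rangle_{L^2}=\sup_{f\in H_Z}\langle f,\varphi\rangle_{L^2}^2/\|f\|_H^2.\tag{1}$$

### 2.2 Free pseudo-inputs on the line

**Proposition 1.** *Let $L(x,y)=e^{-(x-y)^2/2\sigma^2}$, and let $\mathcal Y\subset\mathbb R$ have diameter $\Delta$ and more than $m$ points. For every integer $N>\Delta/(\pi\sigma)$,*
$$W_m\le\frac{N\lambda_m}{\cos^2(\Delta/(2N\sigma))}.$$
*In particular, $W_m\le2\lceil2\Delta/(\pi\sigma)\rceil\,W_m^{\rm sp}$.*

*Proof.* Scale so that $\sigma=1$. We first find $Z$ with $\|R\|=\lambda_m$, by the argument of [10]. The kernel is strictly totally positive, so the eigenvector $v$ for $\lambda_m$ has exactly $m$ sign changes [14]. The function $\varphi=\lambda_m^{-1}\sum_iv_iL(\cdot,x_i)$ interpolates $v$. By Descartes' rule for exponential sums it has exactly $m$ real zeros, all simple. Let $Z$ be these zeros.

Then $Qv=0$, so $Rv=\lambda_mv$. For $x,y\notin Z$, total positivity shows that $R(x,y)=\det L(Z\cup x,Z\cup y)/\det L_Z$ has the sign of $\varphi(x)\varphi(y)$. After deleting zero rows and columns and changing signs, $R$ is a positive matrix with positive eigenvector $|v|$. Hence $\|R\|=\lambda_m$.

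Next, normalize $R(\cdot,x)/\varphi(x)$ to a unit vector $n(x)\in H_Z$. This curve is smooth across $Z$, because $\varphi\in H_Z$ has simple zeros. We claim that its speed is at most $1$.

Let $x\notin Z$, and let $f\in H_Z$ be orthogonal to $n(x)$, which means $f(x)=0$. The functions $(y-x)^ke^{-(y-x)^2/2}/\sqrt{k!}$ form an orthonormal basis of $H$. Therefore $g=f/(\cdot-x)$ lies in $H_Z$ and $\|g\|_H\le\|f\|_H$. The claim follows from
$$|\langle f,n'(x)\rangle_H|=|g(x)|/\sqrt{R(x,x)}\le\|f\|_H.$$

Cover $\mathcal Y$ by $N$ intervals of length $\Delta/N$. On the interval with center $x_0$, the function $f=n(x_0)$ satisfies $f(x)^2\ge R(x,x)\cos^2(\Delta/2N)$. Since $\sum_{x\in\mathcal Y}f(x)^2\le\|R\|$, the result follows. ∎

It matters here that [3] allows pseudo-inputs outside $\mathcal Y$. Take $\mathcal Y=\{\cos(i\pi/m)\}_{0\le i\le m}$ with $m\ge2$, and let $\sigma\to\infty$. Then $\lambda_m/\lambda_{m-1}\to0$, and the last eigenvector becomes orthogonal to polynomials of degree below $m$ [15]. In the limit it is proportional to $(\frac12,-1,1,\dots,\pm\frac12)$. Taking $Z=\mathcal Y\setminus\{x_i\}$ gives $W=1/(L^{-1})_{ii}$, so the best subset has limiting price $m-\frac12$. By Proposition 1, free pseudo-inputs have limiting price $1$.

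## 3 The case of continuous DPPs

### 3.1 Definition

Both experiments of [3] use, up to a translation,
$$L(x,y)=\exp\Big(-\sum_{j=1}^d\frac{(x_j-y_j)^2}{2\sigma_j^2}\Big),\qquad\mu=\kappa\,\mathcal N(0,\operatorname{diag}(\rho_j^2)).$$
Define $q_j\in(0,1)$ and new coordinates $u$ by
$$q_j^{-1/2}-q_j^{1/2}=\frac{\sigma_j}{\rho_j},\qquad u_j=\frac{x_j}{\rho_j}\sqrt{\frac{1+q_j}{1-q_j}}.$$
Thus $q_j$ is a function of the overdispersion $\sigma_j/\rho_j$ estimated in [3]. Let $\gamma$ be the standard Gaussian measure and $h_\alpha$ its orthonormal Hermite polynomials. Mehler's formula gives
$$L(x,x')=\omega(u)\omega(u')\sum_{\alpha\in\mathbb N^d}\lambda_\alpha h_\alpha(u)h_\alpha(u'),\qquad\lambda_\alpha=\kappa\prod_j(1-q_j)q_j^{\alpha_j},$$
where $\omega>0$ and $\omega^2d\mu=d\gamma$; see also [16]. The factor $\omega$ does not affect the gaps. We therefore drop it and work with $\gamma$ in the coordinates $u$. Now $H$ consists of the functions $f=\sum f_\alpha h_\alpha$ with $\|f\|_H^2=\sum f_\alpha^2/\lambda_\alpha<\infty$.

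Until Section 5 we take $d=1$. Let $\bar h_l$ be the polynomial of degree below $m$ that interpolates $h_l$ on $Z$. Interpolation annihilates $H_Z$, so
$$f=\sum_{l\ge m}f_l(h_l-\bar h_l)\quad\text{for }f\in H_Z,\qquad R\le\sum_{l\ge m}\lambda_l\,(h_l-\bar h_l)\otimes(h_l-\bar h_l).\tag{2}$$
The second statement follows from the first by (1) and Cauchy–Schwarz.

### 3.2 A nonasymptotic bound on the width

**Proposition 2.** *For all $m,q,\kappa$, the zeros $Z$ of $h_m$ satisfy $W(Z)\le2W_m^{\rm sp}$.*

*Proof.* Let $\mathcal G$ be the Gauss rule with nodes $Z$. It is exact up to degree $2m-1$, so $\|\bar h_l\|_{L^2}^2=\mathcal G(h_l^2)$, and this equals $1$ for $l<m$. The rule does not overestimate any even power of $u$, since these have a nonnegative derivative of order $2m$. Hence it does not overestimate
$$\sum_lq^lh_l(u)^2=(1-q^2)^{-1/2}e^{qu^2/(1+q)}.$$
Cancelling the terms with $l<m$ leaves
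$$\sum_{l\ge m}q^l\|\bar h_l\|_{L^2}^2\le\sum_{l\ge m}q^l.\tag{3}$$
Now take the trace in (2). ∎

Inequality (3) holds for every $q$. Choosing $q=s/(s+1)$ gives a fact that we use later:
$$\text{the remainder of }h_{k+s}\text{ modulo }h_k\text{ has squared }L^2\text{ norm at most }e(s+1).\tag{4}$$

### 3.3 The exact price

Let $\psi(q)=\sum_{n\ge0}q^{n(n+1)/2}=\prod_{n\ge1}(1-q^{2n})/(1-q^{2n-1})$.

**Proposition 3.** *As $m\to\infty$, $W_m\sim U_m\sim\psi(q)^2\lambda_m$. Both prices therefore converge to*
$$(1-q)\psi(q)^2=\prod_{n\ge1}\frac{(1-q^{2n})^2}{(1-q^{2n-1})(1-q^{2n+1})}.$$

With $q=e^{-2a}$, the $n$th factor is $(1-\sinh^2a/\sinh^2(2na))^{-1}$. As $q$ goes from $0$ to $1$, the price thus increases from $1$ to Wallis' product $\pi/2$.

The proof reduces the choice of $Z$ to an extremal problem on two circles. From now on, $c$ and $C$ denote positive constants independent of $m$. Put $r=q^{-1/2}$, and let $\oint_b$ denote the average over $|w|=b$. To $f=\sum f_kh_k$ we attach
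$$\hat f(w)=\sum_kf_kw^{k-m},\qquad\|f\|_b^2=\oint_b|\hat f|^2=\sum_kf_k^2b^{2(k-m)}.$$
We use $\|\cdot\|_b$ for Laurent series too. Then $\|f\|_{L^2}=\|f\|_1$ and $\|f\|_H^2=\|f\|_r^2/\lambda_m$. Since $uh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$, multiplication by $u/\sqrt m$ converges coefficientwise to multiplication by $w+1/w$.

A *node polynomial* of $Z$ is a real polynomial of degree $m$ with zero set $Z$. Limits of node polynomials will be real series $D(w)=\sum_{j\ge0}c_jw^{-j}$. Call $D$ *admissible* if it is a polynomial in $w^{-2}$ with $c_0=1$ and no zero in $|w|\ge1$. Appendix A proves that every admissible $D$ is such a limit.

**Lemma 3.1.** *Let $D$ be admissible. There are an integer $J$ and, for large $m$, sets $Z_m$ of $m$ distinct real points with the following properties.*

1. *A node polynomial $\pi_m$ lies in $\operatorname{span}(h_{m-J},\dots,h_m)$, and $\hat\pi_m\to D$.*
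2. *For each $b>1$ and all large $m$, $\ \|\bar h_l\|_{1/b}\le Cb^{l-m}e^{-c(l-m)^2/l}$ for all $l\ge m$.*

For a nonzero $D$ with square-summable coefficients, let $e_0,e_1,\dots$ be the real polynomials in $w+1/w$ that are orthonormal for the norm $p\mapsto\|pD\|_r$. Set
$$\mathcal W(D)=\sum_n\|e_nD\|_1^2.$$
We minimize $\mathcal W$ by Szegő's method of geometric means [17].

**Lemma 3.2.** *We have $\mathcal W(D)\ge\psi(q)^2$ for every such $D$, and the infimum over admissible $D$ equals $\psi(q)^2$.*

*Proof.* We have $\mathcal W(D)=\oint_1K_D|D|^2$, where
$$K_D(x)=\sum_ne_n(x)^2=\sup_p\,p(x)^2/\|pD\|_r^2.$$
The supremum may be taken over real entire functions $p$. For $D=1$, the $e_n$ are $1$ and $(w^n+w^{-n})/\sqrt{q^n+q^{-n}}$. Hence
$$S(\theta):=K_1(2\cos\theta)=1+\sum_{n\ge1}\frac{4\cos^2n\theta}{q^n+q^{-n}}.$$
Appendix B shows that $\exp\oint_1\log S=\psi(q)^2$.

Let $g$ be a real polynomial in $w+1/w$. If $|D|\le|e^g|$ on $|w|=r$, testing with $pe^{-g}$ gives $K_D\ge Se^{-2g}$ on the unit circle. Equality holds if $|D|=|e^g|$ on $|w|=r$. By Jensen's inequality,
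$$\log\mathcal W(D)\ge\oint_1\log S+2\oint_1\log|D|-2\oint_1g.$$
Now $\oint_1g=\oint_r\operatorname{Re}g$, and on $|w|=r$ the function $\operatorname{Re}g$ can be any even trigonometric polynomial. So $\oint_1g$ can be taken arbitrarily close to $\oint_r\log|D|$. This is at most $\oint_1\log|D|$, because $D(1/w)$ belongs to the Hardy space $H^2$. The lower bound follows.

For the upper bound, note that $\log S$ is continuous, even and $\pi$-periodic. Approximate $\log S-\oint_1\log S$ uniformly within $\varepsilon$ by a finite sum $\sum2s_k\cos k\theta$ over even $k>0$. Put
$$d_k=-s_k\frac{1+q^k}{1-q^k},\qquad D_*=\exp\sum_kd_kw^{-k},\qquad g=\sum_k\frac{d_kq^k}{1+q^k}(w^k+w^{-k}).$$
Then $|D_*|=|e^g|$ on $|w|=r$, while $\log|D_*|^2-2g=-\sum2s_k\cos k\theta$ on $|w|=1$. Therefore $\mathcal W(D_*)\le e^\varepsilon\psi(q)^2$. The Taylor polynomials of $D_*$ in $1/w$ are eventually admissible. Their ratio to $D_*$ tends to $1$ uniformly on both circles, so their values of $\mathcal W$ tend to $\mathcal W(D_*)$. ∎

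*Proof of Proposition 3.* Since $U\le W$, it suffices to bound $U$ from below and $W$ from above.

*Lower bound.* We have
$$U=\int_0^1\operatorname{tr}\big((I+Q+\tau R)^{-1}R\big)\,d\tau\ge\operatorname{tr}\big((I+L)^{-1}R\big)\ge W/(1+\lambda_0).\tag{5}$$
Consider any sets $Z_m$, along a subsequence on which $U=O(\lambda_m)$. Normalize their node polynomials by $\|\pi_m\|_1=1$. Since $W\ge\lambda_m/\|\pi_m\|_r^2$, we have $\|\pi_m\|_r\ge c$. Along a further subsequence, $\hat\pi_m$ converges coefficientwise to a square-summable $D$. By dominated convergence it also converges in $\|\cdot\|_r$, so $D\ne0$.

Fix $N$, and put $f^{(n)}=e_n(u/\sqrt m)\,\pi_m\in H_Z$ for $n\le N$. In the same way, $\hat f^{(n)}\to e_nD$ in $\|\cdot\|_r$. The functions $\sqrt{\lambda_m}f^{(n)}$ are thus asymptotically orthonormal in $H$, and (5) gives
$$\frac U{\lambda_m}\ge(1-o(1))\sum_{n\le N}\sum_k\frac{(f^{(n)}_k)^2}{1+\lambda_k}.$$
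For fixed $k-m$ we have $\lambda_k\to0$. Fatou's lemma, followed by $N\to\infty$, yields $\liminf U/\lambda_m\ge\mathcal W(D)\ge\psi(q)^2$.

*Upper bound.* Take $D$ admissible and $Z_m$ from Lemma 3.1. Put $g_j=r^{-j}(h_{m+j}-\bar h_{m+j})$ for $j\ge0$. By (2), these functions form a Riesz basis of $H_Z$. If $\Gamma_b$ is their Gram matrix for $\|\cdot\|_b$, then $\Gamma_r\ge I$ and
$$W(Z_m)=\lambda_m\operatorname{tr}(\Gamma_r^{-1}\Gamma_1).$$
For fixed $j$, Euclidean division by $\pi_m$ shows that $\hat g_j$ converges to $D$ times a polynomial of degree $j$ in $w+1/w$. Lemma 3.1 with $1<b<r$ bounds $r^{-j}\bar h_{m+j}$ by $C(b/r)^j$ in both norms. Hence $\Gamma_r-I$ and $\Gamma_1$ converge in trace norm. The limits of the $\hat g_j$ span the polynomial multiples of $D$, so $W(Z_m)/\lambda_m\to\mathcal W(D)$. Lemma 3.2 concludes. ∎

The nodes of Proposition 2 correspond to $D=1$. They achieve the arithmetic mean of $S$ instead of its geometric mean, so they are asymptotically suboptimal for every $q$. At $q=1/2$ their price is about $1.383$, against the optimal $1.347$.

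## 4 Learning a DPP using optimal bounds

### 4.1 Variational inference

For fixed kernel parameters, the variational method of [3] minimizes $V$. The next result shows that the width greatly overstates its error.

**Proposition 4.** *As $m\to\infty$,*
$$V_m\sim\frac12\sqrt{\frac{\pi m}{1-q^2}}\;\lambda_m^2,\qquad\text{that is,}\qquad\frac{V_m}{V_m^{\rm sp}}\sim\sqrt{\pi(1-q^2)m}.$$

The relevant Hermite coefficients now lie at a distance of order $\sqrt m$ from $m$. To reach them, we multiply by the Euclidean quotient $p_{k,l}$ of $h_l$ by $h_k$. Write $[w^0]$ for the constant Laurent coefficient, and put
$$\chi(w)=\frac{w^2+1}{w^2-1},\qquad B_t=e^{-t^2\chi/2},\qquad\check D(w)=D(1/w).$$
The following lemma is proved in Appendix A.

**Lemma 4.1.**

1. *If $k,l=m+O(\sqrt m)$ and $l-k\to\infty$, then $\|p_{k,l}f\|_r\le Cr^{l-k}\|f\|_r$ for all polynomials $f$ of degree at most $m$.*
2. *Let $\deg\pi_m=m$ and $\|\hat\pi_m-D\|_{1/b}\to0$ for some $b>1$. Let $s/\sqrt m\to t>0$, fix $n\in\mathbb Z$, and put $f=p_{m,m+s+n}\pi_m$. Then*
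$$\|w^{-s}\hat f-w^nD\|_r\to0,\qquad f_{m-s}\to[w^0]\,w^nB_t\check D.$$

*Proof of Proposition 4.* On $|w|=r$ we have $\operatorname{Re}\chi=(1-q^2)/|1-w^{-2}|^2$. For a nonzero $D$ with $\check D\in H^2(|w|<r)$, it follows that
$$\mathcal V(D):=\int_0^\infty\oint_r\Big|\frac{B_t\check D}D\Big|^2dt=\frac{\sqrt\pi}{2\sqrt{1-q^2}}\oint_r|1-w^{-2}|\,\Big|\frac{\check D}D\Big|^2.$$
The last average is at least $1$ by Jensen's inequality, since $\oint_r\log|1-w^{-2}|=0$ and $\oint_{1/r}\log|D|\ge\oint_r\log|D|$. Its integrand equals $1$ for
$$D=\prod_{i\ge1}(1-q^{2i}w^{-2})^{-1/2}.$$
This function is analytic and zero-free in $|w|>q$, so it is a uniform limit of admissible $D$ on $|w|\ge1/r$. It therefore suffices to show that $V/(\sqrt m\lambda_m^2)$ is asymptotically at most $\mathcal V(D)$ for the sets of Lemma 3.1, and at least $\inf\mathcal V$ for arbitrary sets.

*Reduction.* The function $g(x)=x/(1+x)$ is operator monotone, and $V=\int_0^1\operatorname{tr}(g(Q+\tau R)R)\,d\tau$. From $\tau L\le Q+\tau R\le L$ we get
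$$\frac{\operatorname{tr}(LR)}{2(1+\lambda_0)}\le V\le\operatorname{tr}(LR)=\sum_k\lambda_kR_{kk},\qquad R_{kk}=\langle h_k,Rh_k\rangle.\tag{6}$$

*Upper bound.* Take $Z_m$ from Lemma 3.1, and put $A_{kl}=\langle\bar h_l,h_k\rangle$. By (2) and (6),
$$V\le O(\lambda_m^2)+\sum_{k<m\le l}\lambda_k\lambda_lA_{kl}^2.$$
Write $k=m-s$ and $l=m+s+n$, so that $\lambda_k\lambda_l=\lambda_m^2q^n$. Since $h_l-\bar h_l$ is $\pi_m$ times a polynomial of degree $l-m$, we have $A_{kl}=0$ for $n<-J$. Lemma 3.1 with $1<b<r$ also gives
$$|A_{kl}|\le Cb^ne^{-c(l-m)^2/l}.\tag{7}$$

Let $s/\sqrt m\to t>0$, and let $(\alpha_n)$ be a subsequential limit of $(A_{m-s,m+s+n})_n$. By (2), every $f\in H_Z$ satisfies $f_k+\sum_{l\ge m}f_lA_{kl}=0$. For the functions of Lemma 4.1(2), this sum has boundedly many nonzero terms. Passing to the limit gives
$$D(w)\sum_n\alpha_nw^{-n}=-B_t(w)\check D(w).$$
This determines the $\alpha_n$, and shows that $\sum q^n\alpha_n^2=\oint_r|B_t\check D/D|^2$. By (7), dominated convergence applies in the variables $n$ and $(l-m)/\sqrt m$. Hence $\limsup V/(\sqrt m\lambda_m^2)\le\mathcal V(D)$.

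*Lower bound: localization.* Consider arbitrary sets $Z_m$, along a subsequence on which $V$, and hence $\operatorname{tr}(LR)$, is $O(\sqrt m\lambda_m^2)$. Write $R=L^{1/2}PL^{1/2}$, where $P$ is the matrix of the projection onto $H_Z$ in the basis $\sqrt{\lambda_k}h_k$. Let $\Pi$ project onto the coordinates with $\varepsilon\le(m-k)/\sqrt m\le1/\varepsilon$.

Since $\operatorname{tr}(LR)=\sum\lambda_k^2P_{kk}$, the number $\eta=\|P\Pi\|$ satisfies $\eta^2=O(\sqrt m\,q^{2\varepsilon\sqrt m})\to0$. As $\|P+\Pi\|\le1+\eta$, for $\tau\ge\eta$ we have
$$Q+\tau R=L^{1/2}(I-(1-\tau)P)L^{1/2}\ge(1-\eta)L\Pi.$$
Operator monotonicity and $\|L\Pi\|\to0$ give
$$V\ge(1-o(1))\sum_{\varepsilon\le(m-k)/\sqrt m\le1/\varepsilon}\lambda_kR_{kk}.\tag{8}$$
By (1), each $f\in H_Z$ gives the estimate
$$\lambda_kR_{kk}\ge\lambda_m^2\,r^{2(m-k)}f_k^2/\|f\|_r^2.\tag{9}$$

*Lower bound: compactness.* Normalize $\pi_m=\sum c_jh_{m-j}$ by $\max_j|c_j|r^{j/2}=1$, with the maximum attained at $j_*$. Taking $f=\pi_m$ and $k=m-j_*$ in (9) gives $\operatorname{tr}(LR)\ge c\lambda_m^2r^{j_*}$. Thus $j_*=O(\log m)$.

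Now let $\sqrt m/2\le s\le\sqrt m$, $k=m-j_*-s$ and $f=p_{k,k+s}\pi_m$. By (4),
$$f_k=\langle\pi_m,p_{k,k+s}h_k\rangle=c_{j_*}+O(\sqrt s\,r^{-(j_*+s)/2})=c_{j_*}(1+o(1)).$$
Lemma 4.1(1) gives $\|f\|_r\le Cr^s$. Summing (9) over $s$ yields $\operatorname{tr}(LR)\ge c\sqrt m\,\lambda_m^2r^{j_*}$, so $j_*$ is bounded. Along a subsequence, $\hat\pi_m$ therefore converges to some $D\ne0$ in $\|\cdot\|_{1/b}$, with $b=r^{1/4}$.

*Lower bound: conclusion.* Insert finite combinations of the functions of Lemma 4.1(2) into (9). For $k=m-\lceil t\sqrt m\rceil$, this gives
$$\liminf\frac{\lambda_kR_{kk}}{\lambda_m^2}\ge G(t):=\sup_\xi\frac{([w^0]\,\xi B_t\check D)^2}{\|\xi D\|_r^2},$$
where $\xi$ ranges over real Laurent polynomials.

If $G(t)<\infty$, the Riesz representation theorem gives $\Psi\in L^2(|w|=r)$ with $\|\Psi\|_r^2=G(t)$ and $[w^0]\,\xi B_t\check D=\oint_r\xi D\Psi$ for all $\xi$. So the Laurent series of $B_t\check D$, initially defined on $1<|w|<b$, extends up to $|w|=r$ with $L^2$ boundary values $D\Psi$. As $B_t$ is zero-free, we get $\check D\in H^2(|w|<r)$ and $G(t)=\oint_r|B_t\check D/D|^2$.

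By (8) and Fatou's lemma, $\liminf V/(\sqrt m\lambda_m^2)\ge\int_0^\infty G$. Hence $G$ is finite almost everywhere, and this integral equals $\mathcal V(D)$. ∎

### 4.2 Markov chain Monte Carlo inference

With $T$ observed realizations, the retrospective sampler of [3] must refine its bounds when the logarithm of a uniform variable falls in an interval of length $T(W+W')$. The prime refers to the proposed parameters. With the explicit nodes of Proposition 2, this has probability at most $2T(\kappa q^m+\kappa'q'^m)$, with no optimization over $Z$. At most $\lceil\log2/\log(1/q)\rceil$ extra pseudo-inputs match the spectral width, whatever the accuracy.

## 5 Location of the optimized pseudo-inputs

In the toy experiment of [3], the optimized pseudo-inputs resemble a well-spread Gaussian sample. This does not persist as $m$ grows. Let $d$ be arbitrary, and put
$$\beta_j=\log(1/q_j),\qquad E=(d!\,m\,\beta_1\cdots\beta_d)^{1/d},\qquad y_j=u_j\sqrt{\beta_j/(4E)}.$$

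**Proposition 5.** *Suppose that $\log(W(Z_m)/W_m^{\rm sp})=o(m^{1/d}/\log m)$. In the coordinates $y$, the empirical measure of $Z_m$ converges weakly to the law with density proportional to $(1-|y|^2)_+^{d/2}$.*

The hypothesis holds for all minimizers of $W$ or $U$, even up to polynomial factors. Indeed, drawing $Z$ with density proportional to $\det L_Z$ gives $\mathbb EW=(m+1)\mathsf e_{m+1}/\mathsf e_m\le(m+1)W_m^{\rm sp}$, where $\mathsf e_k$ are the elementary symmetric functions of the eigenvalues [4, 6]. Inequality (5) then covers $U$. For $d=1$, minimizers of $V$ also qualify, by (6), Proposition 4 and $W\le W_m^{\rm sp}+\operatorname{tr}(LR)/\lambda_m$.

The limit is the density of free fermions in a harmonic trap [18], and the semicircle law when $d=1$. As Simon [19] does for zeros of orthogonal polynomials, we view the points as eigenvalues of a compressed multiplication operator. Here that operator is not normal, and its norm is not controlled.

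*Proof.* Fix $\xi\in\mathbb R^d$. Let $x_1,\dots,x_m$ be the values of $\xi\cdot y$ on $Z_m$, and $\nu_m$ their empirical measure. By the Cramér–Wold theorem, it suffices to identify the limit of $\nu_m$.

*The compression.* Complexify $H$, with orthonormal basis $\phi_\alpha=\sqrt{\lambda_\alpha}h_\alpha$. Let $a_j$ be the operator that lowers $\alpha_j$ by one with weight $\sqrt{\alpha_j}$, and let $r_j=q_j^{-1/2}$. Multiplication by $\xi\cdot y$ is
$$M=\sum_j\xi_j\sqrt{\beta_j/(4E)}\,(r_ja_j^*+r_j^{-1}a_j).$$
We apply it only to rapidly decaying sequences, which include the functions $L(\cdot,z)$. We have $M^*L(\cdot,z_i)=x_iL(\cdot,z_i)$ and $M^*M-MM^*=(c/E)I$.

Let $\Pi_k$ project onto the span of $L(\cdot,z_1),\dots,L(\cdot,z_k)$. This space is invariant under $M^*$, so
$$\|(I-\Pi_k)M\Pi_k\|_{\rm HS}^2=\|M\Pi_k\|_{\rm HS}^2-\|M^*\Pi_k\|_{\rm HS}^2=ck/E.$$
Put $\Pi=\Pi_m$, and let $T$ be the compression of $M$ to its range. In the Gram–Schmidt basis, $T$ is triangular with real diagonal $(x_i)$. Its off-diagonal part has squared norm at most $cm^2/E$. Hence $\|(T-\mathrm im)^{-1}\|\le2/m$ for large $m$. For fixed $\zeta\in\mathbb C$, the operator $F=(T-\zeta)(T-\mathrm im)^{-1}$ then has norm at most $4$. Invariance also gives $T\Pi=\Pi M$, so
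$$F\,\Pi(M-\mathrm im)f=\Pi(M-\zeta)f\quad\text{for all polynomials }f.\tag{10}$$

*A volume estimate.* The number of $\alpha$ with $\beta\cdot\alpha\le t$ is $t^d/(d!\prod\beta_j)+O(t^{d-1})$, so $W_m^{\rm sp}=e^{-E+O(\log m)}$. By hypothesis, the set $\mathcal A=\{\alpha:\lambda_\alpha\ge mW(Z_m)\}$ has the form $\{\beta\cdot\alpha\le E-o(E/\log m)\}$. Thus $|\mathcal A|=m-o(m/\log m)$.

Since $W=\sum\lambda_\alpha\|(I-\Pi)\phi_\alpha\|^2$, every $f\in\operatorname{span}(\phi_\alpha:\alpha\in\mathcal A)$ satisfies $\|(I-\Pi)f\|^2\le\|f\|^2/m$. It also satisfies $\|Mf\|\le C\|f\|$, whence $\|\Pi(M-\mathrm im)f\|\ge(m-C')\|f\|$.

Let $\Gamma$ be the Gram matrix of the vectors $(M-\zeta)\phi_\alpha$, $\alpha\in\mathcal A$. We use (10) on the resulting subspace of dimension $|\mathcal A|$, and $\|F\|\le4$ in the remaining directions. This gives
$$\prod_i\frac{|x_i-\zeta|}{\sqrt{1+x_i^2/m^2}}=m^m|\det F|\le C(4m)^{m-|\mathcal A|}\sqrt{\det\Gamma}=e^{o(m)}\sqrt{\det\Gamma}.\tag{11}$$

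The matrix $\Gamma$ is banded, and its entries are continuous functions of $\alpha/E$ up to $o(1)$. Only $o(m)$ indices lie within a fixed distance of the boundary of $\mathcal A$. Expanding the trace therefore gives $m^{-1}\operatorname{tr}\Gamma^p\to\mathbb E|X-\zeta|^{2p}$ for every $p$, where
$$X=\tfrac12\sum_j\xi_j\sqrt{t_j}\,(r_je^{\mathrm i\theta_j}+r_j^{-1}e^{-\mathrm i\theta_j}).$$
Here $t$ is uniform on $\{t_j\ge0,\ \sum t_j\le1\}$, and the $\theta_j$ are independent uniform angles. For large $|\zeta|$, the spectrum of $\Gamma$ stays in a compact subset of $(0,\infty)$. Hence $(2m)^{-1}\log\det\Gamma\to\mathbb E\log|X-\zeta|$.

For large $|\zeta|$ this limit depends only on the moments $\mathbb EX^p$, which do not involve the $r_j$. We may thus set $r_j=1$. The vector $(\sqrt{t_j}e^{\mathrm i\theta_j})_j$ is uniform in the unit ball of $\mathbb C^d$, so its real part has the law in the statement. Let $\nu$ be the image of that law under $y\mapsto\xi\cdot y$. By (11), on some half-plane $\operatorname{Im}\zeta>v_0$,
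$$\limsup\int\log\frac{|x-\zeta|}{\sqrt{1+x^2/m^2}}\,d\nu_m\le\int\log|x-\zeta|\,d\nu.$$

*Identification of the limit.* The integrands are uniformly bounded below and converge locally uniformly to $\log|x-\zeta|$. For imaginary $\zeta$ and large $m$, they increase with $|x|$. So $(\nu_m)$ is tight. For any limit point $\nu'$, the function
$$\Phi(\zeta)=\int\log|x-\zeta|\,d(\nu-\nu')$$
is finite, nonnegative and harmonic on the half-plane. Since $\log|x-\mathrm iv|\ge\log v$ and $\nu$ has compact support, $\Phi(\mathrm iv)=O(v^{-2})$. By Harnack's inequality, a positive harmonic function would be at least $c/v$ there. Hence $\Phi=0$. The Stieltjes transforms of $\nu'$ and $\nu$ agree, so $\nu'=\nu$. ∎

## 6 Discussion

In the Gaussian model on the line, optimal pseudo-inputs asymptotically lose less than a factor $\pi/2$ in width. The error of the variational bound is close to the square of that width. Our constructions use eigenfunctions to determine the optimal values of objectives that can be evaluated without them. We do not show that a local optimizer finds these values.

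Two questions remain open. For $d\ge2$, we know where the minimizers of the width lie, but not whether their price is bounded, nor the rate of $V_m$. On the line, we do not know whether the dependence on $\Delta/\sigma$ in Proposition 1 can be removed.

## A Estimates for Hermite polynomials

The Crouzeix–Palencia theorem [20] bounds $\|p(A)\|$, for a matrix $A$, by $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $A$. Suppose that $\mathsf S$ has numerical radius at most $1$. Then the numerical range of $b\mathsf S+b^{-1}\mathsf S^*$ lies inside the ellipse $\{w+1/w:|w|=b\}$, so
$$\|p(b\mathsf S+b^{-1}\mathsf S^*)\|\le3\max_{|w|=b}|p(w+1/w)|.\tag{12}$$
The ellipses for $b$ and $1/b$ coincide. If $\mathsf S$ is a weighted shift, weighting the $k$th coordinate by $b^k$ turns $\mathsf S+\mathsf S^*$ into $b\mathsf S+b^{-1}\mathsf S^*$.

*Proof of Lemma 3.1.* Let $D$ have degree $N-1$ in $1/w$. Consider the weight $\sqrt{4-x^2}/|D(e^{\mathrm i\theta})|^2$, where $x=2\cos\theta$. By the Bernstein–Szegő formula [17, Theorem 2.6], its monic orthogonal polynomials are
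$$P_n(w+1/w)=\frac{w^{n+1}D(w)-w^{-n-1}D(1/w)}{w-1/w},\qquad n\ge N-1.$$
Its Jacobi matrix has zero diagonal, norm at most $2$, and off-diagonal entries $a_n>0$ with $a_n=1$ for $n\ge N$.

Let $\mathsf J$ be the $m\times m$ Jacobi matrix with zero diagonal and off-diagonal entries $a_{m-i}\sqrt i$, for $1\le i<m$. Let $Z_m$ be its spectrum, which is real and simple. Splitting off the last $N$ rows shows that its characteristic polynomial is proportional to
$$\pi_m=(P_N+o(1))(u/\sqrt m)\,h_{m-N}-(P_{N-1}+o(1))(u/\sqrt m)\,h_{m-N-1}.$$
Thus $\hat\pi_m\to w^{-N}(P_N-w^{-1}P_{N-1})=D$. This proves the first claim, with $J=2N$.

The matrix $\mathsf J$ represents multiplication by $u$ modulo $\pi_m$, in the basis of its own orthonormal polynomials. This basis differs from $(h_k)_{k<m}$ by a triangular transformation of the last $2N$ coordinates, which converges to an invertible one. The weighted norms in the two bases are therefore uniformly equivalent. Also $\|\mathsf J\|\le2\sqrt m$ by entrywise comparison. So $\mathsf J=\sqrt m(\mathsf S+\mathsf S^*)$ for a weighted shift $\mathsf S$ of numerical radius at most $1$.

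The Hermite recurrence writes $h_l$ as a combination of $h_{m-1}$ and $h_{m-2}$. The coefficients are entries of $M_{l-1}\cdots M_{m-1}$, where
$$M_i=\begin{pmatrix}u/\sqrt{i+1}&-\sqrt{i/(i+1)}\\1&0\end{pmatrix}.$$
By (12), it suffices to bound this product by $Cb^{l-m}e^{-c(l-m)^2/l}$ for $u=\sqrt m(w+1/w)$ and $|w|=b$.

Define $w_i$ by $w_i+1/w_i=u/\sqrt i$ and $|w_i|\ge1$. Up to $O(1/m)$, $M_i$ is the companion matrix with eigenvalues $w_i^{\pm1}$, and it changes by $O(1/m)$ at each step. Fix a small $\delta>0$.

For $m\le i\le(1+\delta)m$, the eigenvalues are separated and $|w_i|\le be^{-c(i-m)/m}$. Diagonalizing each factor costs $1+O(1/m)$ per step, so this part of the product is at most $C\prod|w_i|$.

For larger $i$ we have $|w_i|\le b'<b$. Fix $b''\in(b',b)$ and a large $n$. For large $m$, any $n$ consecutive factors are close to an $n$th power, and their product has norm at most $b''^n$. The two ranges together give the required bound. ∎

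*Proof of Lemma 4.1.* Put $g(x)=h_{i-1}(\sqrt i\,x)/h_i(\sqrt i\,x)$. Since $h_i'=\sqrt i\,h_{i-1}$, this is the Stieltjes transform of a probability measure on $[-2,2]$. The Hermite differential equation reads $g^2-xg+1=-g'/i$. As $g$ vanishes at infinity, $g(w+1/w)=1/w+O(1/i)$ uniformly on $|w|\ge b$, for every $b>1$.

Let $u=\sqrt m(w+1/w)$ and $i=m+O(\sqrt m)$. It follows that
$$\frac{h_i(u)}{h_{i-1}(u)}=w\exp\Big(-\chi(w)\frac{i-m}{2m}+O(1/m)\Big).$$
If $\varrho$ is the remainder of $h_l$ modulo $h_k$, then $\varrho/h_k=\sum_z\varrho(z)/(h_k'(z)(u-z))$, the sum running over the zeros of $h_k$. The Gauss weights are $h_k'(z)^{-2}$, so Cauchy–Schwarz and (4) bound this sum by $C\sqrt{l-k+1}$. For $k,l=m+O(\sqrt m)$ with $l-k\to\infty$, we obtain
$$p_{k,l}(u)=(1+o(1))\,w^{l-k}\exp\Big(-\chi(w)\frac{(l-m)^2-(k-m)^2}{4m}\Big),\tag{13}$$
uniformly on compact subsets of $|w|>1$.

Suppose that $p$ has degree $O(\sqrt m)$, that $s=O(\sqrt m)$, and that $|p(u)|\le\delta|w|^s$ for $|w|$ near $b$. Apply (12) to the Hermite Jacobi matrix of size $m+O(\sqrt m)$. The change of scale moves $|w|$ by $O(m^{-1/2})$, which changes $|w|^s$ by a bounded factor. Thus
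$$\|pf\|_b\le C\delta b^s\|f\|_b\qquad\text{for }\deg f\le m.\tag{14}$$
With (13), this proves the first claim.

Now let $p=p_{m,m+s+n}$. For fixed $j$, (13) gives $p-p_{m-j,m-j+s+n}=o(|w|^s)$. By (14) and (4), $\|ph_{m-j}-h_{m-j+s+n}\|_r=o(r^s)$. Truncating $\pi_m$ to finitely many terms, and using the first claim on the rest, gives $\|w^{-s}\hat f-w^nD\|_r\to0$.

Finally, expand $B_t=\sum_{i\ge0}B_{t,i}w^{-i}$. By (13), for $|w|$ near $b$,
$$\Big|p-\sum_{i\le I}B_{t,i}\,p_{m-s,m+n-i}\Big|\le(\delta_I+o(1))|w|^s,$$
where $\delta_I\to0$ as $I\to\infty$. Multiply by $h_{m-s}$, which has norm $b^{-s}$. By (14) and (4), the series attached to $ph_{m-s}$ converges to $w^nB_t$ in $\|\cdot\|_b$. The norms $\|\cdot\|_b$ and $\|\cdot\|_{1/b}$ are dual, so $f_{m-s}=\langle\pi_m,ph_{m-s}\rangle\to[w^0]\,w^nB_t\check D$. ∎

## B The geometric mean of $S$

Let $\vartheta_3(\theta;q)=\sum_{n\in\mathbb Z}q^{n^2}e^{2\mathrm in\theta}$ and $\vartheta_4(\theta;q)=\vartheta_3(\theta+\pi/2;q)$. The nome is $q$ when omitted. Jacobi's Fourier series for $\operatorname{dn}$ [21, §22.6] states that
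$$F(\theta):=1+4\sum_{n\ge1}\frac{\cos2n\theta}{q^n+q^{-n}}=\vartheta_3(0)\vartheta_4(0)\frac{\vartheta_3(\theta)}{\vartheta_4(\theta)}.$$
In the double series for $\vartheta_3(0)\vartheta_4(\theta)+\vartheta_4(0)\vartheta_3(\theta)$, only pairs of indices of equal parity survive. Writing them as $j\mp k$ shows that the sum is $2\vartheta_4(\theta;q^2)^2$. Hence
$$S(\theta)=\frac{F(0)+F(\theta)}2=\vartheta_3(0)\,\frac{\vartheta_4(\theta;q^2)^2}{\vartheta_4(\theta;q)}.$$
By Jacobi's triple product, $\vartheta_4(\cdot\,;q)$ has geometric mean $\prod(1-q^{2n})$, and $\vartheta_3(0)=\prod(1-q^{2n})(1+q^{2n-1})^2$. The geometric mean of $S$ is therefore
$$\prod_{n\ge1}(1+q^{2n-1})^2(1-q^{4n})^2=\psi(q)^2.$$
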